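# Optimal Accuracy and Complexity for Constraint-Coupled Optimization with an Inexact Oracle over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an accelerated projection tracking method (APT) for smooth, strongly convex decentralized problems with a coupled equality constraint. The graph may be directed, the constraint matrix may have any rank, and the local subproblems may be solved with arbitrary errors. If these errors are at most $\delta$, the best accuracy that any method can guarantee is exactly $\frac{\kappa_f+1}{2\sqrt{\kappa_f}}\delta$, where $\kappa_f$ is the condition number of the objective. This value involves neither the network nor the conditioning of the constraint. APT attains it within any fixed factor larger than one, using the optimal order of oracle calls, matrix products and communication rounds. Optimal complexity was previously known for undirected graphs and exact oracles. We also prove the matching communication lower bound for directed graphs.

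## I. Introduction

Resource allocation, power dispatch and vertical federated learning all require agents with private data to satisfy a common constraint. This work studies the problem

$$\min_{x_i\in\mathbb R^{d_i}}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^nA_ix_i=b \tag{P1}$$

over a directed network of $n$ agents. Only agent $i$ knows $A_i\in\mathbb R^{p\times d_i}$ and the $\mu$-strongly convex, $l$-smooth function $f_i$. The vector $b$ is public.

A standard approach applies a decentralized gradient method to the dual of (P1). Each dual gradient requires the solution of local subproblems, which is usually available only approximately. Li and Su [1] proved that their method iDDGT converges linearly if the subproblem errors decay geometrically. Their theorem needs no rank condition and allows a directed graph with a doubly stochastic matrix $W$. Let $\kappa_f=l/\mu$, let $\kappa_A$ be the condition number of the constraint (Section III), and let $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|$. The best complexity that their theorem certifies for accuracy $\epsilon$ is $O(\kappa_f^2\kappa_A^2(1-\sigma)^{-2}\log\frac1\epsilon)$ iterations.

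Later work has improved this considerably on undirected graphs. Yarmoshik et al. [2] obtained optimal gradient, matrix and communication complexities, which were extended to mixed constraints in [3], [4]. Li and Lau [5] accelerated a composite version of (P1). However, three issues remain.

1. The methods of [2]–[5] rely on a symmetric gossip matrix. For directed graphs, the recent method of [6] covers nonsmooth problems but has a sublinear rate.
2. The optimal method of [2] uses exact gradients, and the theorem of [1] needs vanishing errors. Persistent errors are treated in the centralized literature on inexact dual methods [7], but to our knowledge the best attainable accuracy has not been determined.
3. Classical error bounds deteriorate under acceleration [8]. For unconstrained problems much of this loss can be avoided [9], [10]. In (P1), errors also pass through the constraint matrix and the network.

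This raises a question: how accurately can (P1) be solved with an inexact oracle, and can that accuracy be reached at the optimal rate over a directed graph? Our contributions are as follows.

1. We show that the minimax accuracy under subproblem errors of size $\delta$ is exactly $\frac{\kappa_f+1}{2\sqrt{\kappa_f}}\delta$ (Theorems 1 and 2). The upper bound extends to arbitrary error sequences, which the method need not know.
2. On the graphs of [1], APT comes within $\epsilon$ of any fixed multiple, larger than one, of this accuracy using
$$O\big(\sqrt{\kappa_f}\log\tfrac1\epsilon\big),\qquad O\big(\sqrt{\kappa_f\kappa_A}\log\tfrac1\epsilon\big),\qquad O\Big(\tfrac{\sqrt{\kappa_f\kappa_A}}{1-\sigma}\log\tfrac1\epsilon\Big)$$
oracle calls, matrix products and communication rounds, respectively. The first two bounds are optimal by [2], and we prove that the third is optimal (Theorem 3). The same counts hold with an inexact gradient oracle.
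3. APT also works over unbalanced, time-varying directed graphs. Moreover, a local stopping test can replace the prescribed error schedule without loss of rate (Corollary 1). This provides the adaptive inexactness control left for future work in [1].

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{Col}(A)$ is the column space of $A$, and $\underline\sigma(A)$ is its smallest nonzero singular value. The convex conjugate of $f$ is $f^*$. We write $\mathbf 1\lambda=\mathbf 1_n\otimes\lambda$ and $J=\frac1n\mathbf 1\mathbf 1^\top$, and $n\times n$ matrices act blockwise on stacked vectors. For a sequence, $\Delta a_k=a_k-a_{k-1}$. The letter $C$ denotes an absolute constant that may change between occurrences.

Lemmas stated without a reference are proved in the appendix.

**Lemma 1** ([11, Theorem 2.1.5]). *If $H$ is convex and $L$-smooth on a Euclidean space, then*
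$$\tfrac1{2L}\|\nabla H(u)-\nabla H(v)\|^2\le H(u)-H(v)-\langle\nabla H(v),u-v\rangle\le\tfrac L2\|u-v\|^2 .$$

In particular, if $\min H=0$, then
$$\|\nabla H(u)\|^2\le2LH(u),\qquad H(u)\le2H(v)+L\|u-v\|^2. \tag{1}$$

The next lemma is the source of the sharp constant.

**Lemma 2.** *If $f$ is $\mu$-strongly convex and $l$-smooth, then for all $x,x^\circ,\xi$,*
$$\|x-x^\circ\|^2\le\frac{(\mu+l)^2}{4\mu l}\|x-\nabla f^*(\xi)\|^2+\Big(\frac1\mu+\frac1l\Big)\langle x-x^\circ,\xi-\nabla f(x^\circ)\rangle .$$

## III. Algorithm Design

Let $d=\sum_id_i$, $A=[A_1,\dots,A_n]$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf b=\frac1n\mathbf 1b$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $l$-smooth, $A\ne0$, and $b\in\operatorname{Col}(A)$.

Let $x^*$ be the solution of (P1). Fix constants $L_A\ge\max_i\|A_i\|^2$ and $0<\mu_A\le\underline\sigma^2(A)/n$. As in [2], let $\kappa_A=L_A/\mu_A\ge1$.

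**Assumption 2.** In any $\chi$ consecutive communication rounds, the agents can multiply a stacked vector by some matrix $V$ with $VJ=JV=J$ and $\|V-J\|\le\frac12$. The matrix may have negative entries and may change between uses.

We write $V^{(j)}$ for a product of $j$ such matrices, so $\|V^{(j)}-J\|\le2^{-j}$.

**Remark 1.** In [1], $W$ is primitive and doubly stochastic with positive diagonal, so $\sigma<1$. Then $V=W^\chi$ satisfies Assumption 2 with $\chi=\lceil(1-\sigma)^{-1}\rceil$. For symmetric $W$, Chebyshev acceleration [12] gives $\chi=O((1-\sigma)^{-1/2})$.

Assumption 2 also holds for uniformly strongly connected time-varying digraphs with column-stochastic out-degree weights. Let $U,U'$ be the products of the weight matrices over two successive windows, and let $\tilde U=\operatorname{diag}(U\mathbf 1)^{-1}U$ be the push-sum matrix. Then $V=I-(I-U')(I-\tilde U)$ satisfies $VJ=JV=J$ and
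$$V-J=U'(I-J)+(I-U')(\tilde U-J).$$
By [13, Corollary 2], the columns of such a product approach a common vector geometrically in the window length, and its row sums are bounded away from zero. Both terms are therefore small for a sufficiently long fixed window.

We consider two oracles. Their errors may be adversarial.

- The *subproblem oracle* of [1] receives $\boldsymbol\lambda^k=(\lambda_1^k,\dots,\lambda_n^k)$ and returns $x^k$ with $\|x^k-x^*(\boldsymbol\lambda^k)\|\le\delta_k$. Here $x^*(\boldsymbol\lambda)=\nabla f^*(-\mathbf A^\top\boldsymbol\lambda)$ stacks the minimizers of $f_i(x_i)+\lambda_i^\top A_ix_i$.
- The *gradient oracle* receives $x^k$ and returns a vector within $\delta_k$ of $\nabla f(x^k)$.

In both cases we reformulate (P1) as
$$\min_{u\in\mathcal X}h(u), \tag{P2}$$
where $\mathcal X$ is an affine subspace of a Euclidean space $E$. The function $h$ is convex and $L$-smooth on $E$, and $m$-strongly convex on $\mathcal X$, with $m\le L$. Let
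$$\Lambda=\Big\{\boldsymbol\lambda\in\mathbb R^{np}:\sum_i\lambda_i\in\operatorname{Col}(A)\Big\}.$$
The data are given in the following table, whose last three rows are used below.

| | Subproblem oracle | Gradient oracle |
|---|---|---|
| $E$ | $\mathbb R^d\times\Lambda$ | $\mathbb R^d$ |
| $\mathcal X$ | $\{(-A^\top\lambda,\sqrt{\mu_A}\,\mathbf 1\lambda):\lambda\in\operatorname{Col}(A)\}$ | $\{x:Ax=b\}$ |
| $h$ | $h(\xi,\zeta)=f^*(\xi)+\langle\mathbf b,\zeta\rangle/\sqrt{\mu_A}$ | $f$ |
| $(L,m)$ | $(1/\mu,\ 1/(2l))$ | $(l,\ \mu/2)$ |
| $B_i$ | $[-A_i,\ \sqrt{\mu_A}I_p]$ | $A_i$ |
| $b'$ | $0$ | $b$ |
| $G$ | $(\kappa_f+1)/(2\sqrt{\kappa_f})$ | $1/\mu$ |

In the first column, $h$ restricted to $\mathcal X$ is the negative dual function $f^*(-A^\top\lambda)+b^\top\lambda$. The value of $m$ is valid because $f^*$ is $\frac1l$-strongly convex and $\|\zeta\|\le\|\xi\|$ on $\mathcal X$.

The agents cannot evaluate the orthogonal projection $P$ onto $\mathcal X$ directly. They use an iterative substitute.

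**Definition 1.** A *tracker* for $\mathcal X$ consists of a vector space of states with a seminorm $|\cdot|$, an affine target map $v\mapsto S^*(v)$, an update $\Phi$, and an output $\operatorname{Out}(S,v)\in E$. For all states $S$ and all $v,v'\in E$, it must satisfy

- (T1) $|\Phi(S,v)-S^*(v)|\le\frac1{32}|S-S^*(v)|$;
- (T2) $|S^*(v)-S^*(v')|\le\|v-v'\|$;
- (T3) $\|\operatorname{Out}(S,v)-Pv\|\le|S-S^*(v)|$.

The update may change between calls. Only $\Phi$ and $\operatorname{Out}$ are ever computed.

> **Algorithm 1: Accelerated gradient method with a tracker**
>
> **Input:** $h$, $L$, $m$, a tracker, $v_0\in E$, $\eta\in(0,1]$.
>
> Set $\tau=\sqrt{m/(8L)}$, $\beta=1-\tau$, $\alpha=\eta/(8L)$, $\nu_{-1}=0$ and $S_{-1}=S_{-2}=S_{-3}=0$. For $k=0,1,\dots$:
>
> 1. $S_k=\Phi(3S_{k-1}-3S_{k-2}+S_{k-3},\,v_k)$ and $u_k=\operatorname{Out}(S_k,v_k)$.
> 2. Obtain $g_k=\nabla h(u_k)+e_k$, where $e_k\in E$ is the oracle error.
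> 3. $\nu_k=\beta\nu_{k-1}+g_k$ and $v_{k+1}=v_k-\alpha(g_k+\beta\nu_k)$.

We use Algorithm 1 twice: first to build a tracker for $\mathcal X$ from a tracker for consensus, and then to solve (P2).

*The consensus tracker.* The projection of $\Lambda$ onto $\mathcal C=\{\mathbf 1\lambda:\lambda\in\operatorname{Col}(A)\}$ is $J$. The states are the vectors $s\in\mathbb R^{np}$ with $Js=0$, under the Euclidean norm. Set
$$S^*(v)=v-Jv,\qquad\operatorname{Out}(s,v)=v-s,\qquad\Phi(s,v)=v-V^{(5)}(v-s).$$
Then $\Phi(s,v)-S^*(v)=V^{(5)}(s-S^*(v))$, which gives (T1). Properties (T2) and (T3) are immediate.

*The constraint tracker.* Let $B=[B_1,\dots,B_n]$, $\mathbf B=\operatorname{diag}(B_1,\dots,B_n)$ and $L_B=2L_A\ge\|\mathbf B\|^2$, with the coordinates of $E$ grouped by agent. Note that $\mathbf BE\subseteq\Lambda$ and $\mathbf B^\top\Lambda\subseteq E$. The states are pairs $(\boldsymbol\lambda,s)$ with $\boldsymbol\lambda\in\Lambda$ and $Js=0$, under the seminorm
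$$|(\boldsymbol\lambda,s)|^2=\|\mathbf B^\top\boldsymbol\lambda\|^2+L_B\|(I-J)\boldsymbol\lambda\|^2+\|s\|^2/L_B .$$
The output is $\mathbf B^\top\boldsymbol\lambda$ for the subproblem oracle and $v-\mathbf B^\top\boldsymbol\lambda$ for the gradient oracle. To define the update, let
$$\psi_{v,s}(u)=\tfrac12\|\mathbf B^\top u-v\|^2+\langle\tfrac1n\mathbf 1b'-s,u\rangle,\qquad u\in\Lambda .$$
This function is convex and $L_B$-smooth on $\Lambda$, and $\mu_A$-strongly convex on $\mathcal C$. Its gradient $\mathbf B(\mathbf B^\top u-v)+\frac1n\mathbf 1b'-s$ lies in $\Lambda$ and is computed locally.

To evaluate $\Phi((\boldsymbol\lambda,s),v)$, run Algorithm 1 on $\psi_{v,s}$ from the starting point $\boldsymbol\lambda$. Use the consensus tracker, exact gradients, $(L,m)=(L_B,\mu_A)$ and $\eta=1$. Stop at index $T=\lceil C_0\sqrt{\kappa_A}\rceil$, where $C_0$ is the absolute constant of Lemma 4, and return
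$$\Phi((\boldsymbol\lambda,s),v)=\big(u_T,\ s+(I-V^{(6)})g_T\big).$$

> **Algorithm 2: Accelerated Projection Tracking (APT)**
>
> **Input:** $\mu$, $l$, $\mu_A$, $L_A$, $\eta\in(0,1]$.
>
> Set $\rho=1-\eta^2/(64\sqrt{\kappa_f})$ and $\bar x^{-1}=0$. Run Algorithm 1 on (P2) with the constraint tracker and $v_0=0$. At iteration $k$, write $S_k=(\boldsymbol\lambda^k,s^k)$.
>
> 1. With the subproblem oracle, query $\boldsymbol\lambda^k$, receive $x^k$, and use $g_k=(x^k,\mathbf b/\sqrt{\mu_A})$. With the gradient oracle, query $x^k=u_k$ and use the answer as $g_k$.
> 2. Update the output $\bar x^k=\rho\bar x^{k-1}+(1-\rho)x^k$.

In both cases $\|e_k\|\le\delta_k$. All operations except the multiplications by $V$ are local.

**Remark 2.** Step 3 of Algorithm 1 is Nesterov's method [11]. Treating consensus as an inexact projection inside an accelerated method appears in [14], where the inner loop has logarithmic length. The separation of oracle calls from matrix products follows [15], [2]. The extrapolation in Step 1 is related to higher-order dynamic average consensus [16]. Here it makes the projection error proportional to gradient *differences*, which Lemma 1 absorbs. A constant contraction per iteration is therefore enough, and no symmetric network matrix is needed.

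## IV. Convergence Analysis

Let $u^*$ solve (P2), and define
$$H(u)=h(u)-h(u^*)-\langle\nabla h(u^*),u-u^*\rangle,$$
$$R_0=H(Pv_0)+L|S^*(v_0)|^2+\|\nabla h(u^*)\|^2/L .$$
For Algorithm 1, let $\vartheta=\eta^2\tau/16$ and $\rho=1-\vartheta$. This agrees with Algorithm 2, where $L/m=2\kappa_f$. For a fixed horizon $K\ge0$, write
$$[c_k]=\sum_{k=0}^K\rho^{K-k}c_k,\qquad\|a\|_\rho^2=[\|a_k\|^2],\qquad\mathcal E=\|e\|_\rho^2,\qquad\mathcal R=\rho^KR_0 .$$

The following lemma is the key to the analysis. Its second part says that Algorithm 1 is nearly passive, in the spirit of the dissipativity approach of [17].

**Lemma 3.** *Consider Algorithm 1 for any problem of the form (P2), with any tracker and any errors. Let $q_k=\nabla H(u_k)$ and $q_{-1}=0$. Then*
$$H(u_K)+L\|u_K-Pu_K\|^2+\tfrac1L\|\Delta q\|_\rho^2\le C\Big(\mathcal R+\frac{\eta\tau}m\mathcal E\Big), \tag{2}$$
$$\big[\langle g_k-\nabla h(u^*),u_k-u^*\rangle\big]\le C\eta\Big(\frac{\mathcal R}\vartheta+\frac{\mathcal E}m\Big). \tag{3}$$

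**Lemma 4.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, the constraint tracker satisfies Definition 1. One update uses $O(\sqrt{\kappa_A})$ products with each $A_i$ and $A_i^\top$, $O(\chi\sqrt{\kappa_A})$ communication rounds, and no oracle call.*

We now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $R=(\kappa_f+\kappa_A)\|x^*\|^2+\|\nabla f(x^*)\|^2/\mu^2$. For every $\eta\in(0,1]$, every error sequence and every $K\ge0$, APT satisfies*
$$\|\bar x^K-x^*\|^2\le CR\rho^K+(1+C\eta)\,G^2\,(1-\rho)\sum_{k=0}^K\rho^{K-k}\delta_k^2,\qquad\rho=1-\frac{\eta^2}{64\sqrt{\kappa_f}} . \tag{4}$$
*Here $G=\frac{\kappa_f+1}{2\sqrt{\kappa_f}}$ for the subproblem oracle and $G=1/\mu$ for the gradient oracle. Each iteration uses one oracle call, $O(\sqrt{\kappa_A})$ matrix products and $O(\chi\sqrt{\kappa_A})$ communication rounds.*

*In particular, if $\delta_k\le\delta$ for all $k$, then*
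$$\|\bar x^K-x^*\|\le\epsilon+(1+C\eta)G\delta$$
*after $K=O(\eta^{-2}\sqrt{\kappa_f}\log(2+R/\epsilon^2))$ iterations.*

*Proof.* Lemma 4 gives the costs and allows us to apply Lemma 3. We first show that $R_0\le4\mu R$, using $\|\mathbf b\|^2=\|Ax^*\|^2/n\le L_A\|x^*\|^2$ and the target map (14).

For the subproblem oracle, the optimality conditions of (P1) show that the first block of $u^*$ is $\nabla f(x^*)$. Hence $\nabla h(u^*)=(x^*,\mathbf b/\sqrt{\mu_A})$. Since $P0=0$ and $S^*(0)=0$,
$$R_0\le\|\nabla f(x^*)\|^2/(2\mu)+\mu(1+\kappa_A)\|x^*\|^2\le4\mu R .$$

For the gradient oracle, $\|P0\|$ and $\|P0-x^*\|$ are both at most $\|x^*\|$. Also,
$$|S^*(0)|^2=\|P0\|^2+\|\mathbf b-\mathbf AP0\|^2/L_B\le3\|x^*\|^2 .$$
Thus $R_0\le4l\|x^*\|^2+\|\nabla f(x^*)\|^2/l\le4\mu R$.

Next, let $I_k=\langle g_k-\nabla h(u^*),u_k-u^*\rangle$. For the subproblem oracle, set $\xi_k=-\mathbf A^\top\boldsymbol\lambda^k$. Then $I_k=\langle x^k-x^*,\xi_k-\nabla f(x^*)\rangle$, and Lemma 2 gives
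$$\|x^k-x^*\|^2\le G^2\|e_k\|^2+(1/\mu+1/l)I_k .$$
For the gradient oracle, strong convexity and Young's inequality give $I_k\ge\frac\mu2\|x^k-x^*\|^2-\frac1{2\mu}\|e_k\|^2$, that is,
$$\|x^k-x^*\|^2\le G^2\|e_k\|^2+(2/\mu)I_k .$$
In both cases $1/(\mu m)\le8G^2$. It follows from (3) that
$$\vartheta\big[\|x^k-x^*\|^2\big]\le(1+C\eta)G^2\vartheta\mathcal E+C\rho^KR .$$

Finally, $\bar x^K$ is a convex combination of the points $x^k$, with weights $\vartheta\rho^{K-k}$, and of $0$, with weight $\rho^{K+1}$. Jensen's inequality and $\|x^*\|^2\le R$ yield (4). The last claim follows because $\vartheta\sum_k\rho^{K-k}\le1$. ∎

**Remark 3.** Take $\eta=1$ and the schedule $\delta_k=\delta_0\gamma^k$ of [1]. Then (4) gives $\|\bar x^K-x^*\|=O(\theta^K)$ for every
$$\theta>\max\{1-1/(128\sqrt{\kappa_f}),\ \gamma\}.$$
The factor certified in [1] is at least $\max\{1-(1-\sigma)^2/(32\kappa_f^2\kappa_A^2),\gamma\}$, with $\kappa_A$ at its smallest admissible value. With exact gradients and an undirected graph, Theorem 1 recovers all three complexities of [2].

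The errors can also be controlled without a schedule.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Run APT with the subproblem oracle, $\eta=1$ and $x^{-1}=0$. Suppose each agent stops its subproblem solver at a point satisfying*
$$\|\nabla f_i(x_i^k)+A_i^\top\lambda_i^k\|\le c\,\mu\,\kappa_f^{-1/4}\|x_i^k-x_i^{k-1}\| .$$
*Then $\|\bar x^K-x^*\|^2\le CR\rho^K$.*

*Proof.* Strong convexity gives $\|e_k\|\le c\kappa_f^{-1/4}\|\Delta x^k\|$. For $k\ge0$, the vector $x^k-x^*$ is the first block of $q_k+e_k$. Hence (2) implies
$$\|\Delta x\|_\rho^2\le C(\|\Delta q\|_\rho^2+\mathcal E+\rho^K\|x^*\|^2)\le C(\sqrt{\kappa_f}\,\mathcal E+\rho^KR).$$
For small $c$, these inequalities give $\mathcal E\le C\kappa_f^{-1/2}\rho^KR$. Now apply (4) with $\delta_k=\|e_k\|$, using $G^2\vartheta\le\sqrt{\kappa_f}$. ∎

Any convergent solver started at $x_i^{k-1}$ passes this test in finitely many steps.

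## V. Lower Bounds

This section shows that the constant $G$ and the complexities in Theorem 1 are optimal.

### A. Accuracy

**Theorem 2.** *Fix $n$, $0<\mu\le l$, $\delta>0$ and either oracle. For every method, even a centralized or randomized one with unlimited resources, there are an instance with $\kappa_A=1$ and oracle errors of size $\delta$ such that the output satisfies $\mathbb E\|\hat x-x^*\|\ge G\delta$.*

*Proof.* Take $d_i=2$, $p=1$, $b=0$ and $A_i=(\sqrt\mu,-\sqrt l)$. The kernel of $A_i$ is spanned by the unit vector $v=(\sqrt l,\sqrt\mu)^\top/\sqrt{\mu+l}$. Let $t=\delta/\sqrt n$.

For the subproblem oracle, let $Q=\operatorname{diag}(\mu,l)$, $a=Qv/\|Qv\|$ and
$$f_i^\pm(x_i)=\tfrac12(x_i\mp ta)^\top Q(x_i\mp ta).$$
The exact subproblem solution is $\pm ta-Q^{-1}A_i^\top\lambda_i$, so the answers $-Q^{-1}A_i^\top\lambda_i$ are admissible for both signs. By uniqueness and symmetry, all blocks of $x^*$ coincide, and therefore lie in the kernel of $A_i$. Since $\|Qv\|=\sqrt{\mu l}$ and $v^\top Qv=2\mu l/(\mu+l)$,
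$$x_i^*=\pm t\,\frac{v^\top Qa}{v^\top Qv}\,v=\pm tGv .$$

For the gradient oracle, let $f_i^\pm(x_i)=\frac\mu2\|x_i\mp tv/\mu\|^2$ and answer $\mu x_i$. Again $x_i^*=\pm tGv$.

In each case the two instances give identical answers, and their solutions are $2G\delta$ apart. The triangle inequality completes the proof. ∎

### B. Complexity

In a *span method*, agent $i$ starts from $b$. It may form linear combinations, apply $A_i$, $A_i^\top$, $\nabla f_i$ and $\nabla f_i^*$ to vectors it holds, and receive its in-neighbors' vectors in each round. APT with an exact oracle is such a method.

By [2, Theorem 2], first-order span methods with access to $\nabla f_i$ and $\nabla f_i^*$ need $\Omega(\sqrt{\kappa_f}\log\frac1\epsilon)$ oracle calls and $\Omega(\sqrt{\kappa_f\kappa_A}\log\frac1\epsilon)$ matrix products in the worst case, already on undirected graphs. The communication bound in [2] grows only as the square root of the inverse spectral gap. For directed graphs we strengthen it.

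**Theorem 3.** *Let $\kappa_f,\kappa_A\ge1$ with $\kappa=\kappa_f\kappa_A\ge2$, let $\sigma\in[\frac{11}{12},1)$, and let $N\ge0$. There are a primitive doubly stochastic $W$ with positive diagonal and $\|W-J\|\le\sigma$, and an instance of (P1), with the following property. After $N$ rounds on the graph of $W$, the output of every span method satisfies*
$$\|\hat x-x^*\|\ge c(\kappa)\sqrt R\,\exp\big(-170(1-\sigma)N/\sqrt\kappa\big),$$
*where $R>0$, and $c(\kappa)>0$ depends only on $\kappa$.*

The proof splits Nesterov's quadratic between distant agents, as in [12], [2]. Digraphs that mix quickly but transmit slowly in one direction were used in [18] for nonconvex problems with column-stochastic weights. The graph below is doubly stochastic.

*Proof.* *The graph.* Let $r=\lfloor\frac1{12(1-\sigma)}\rfloor\ge\frac1{24(1-\sigma)}$ and $n=3r$. Set $W_{i+1,i}=i(n-i)/n^2$ and $W_{ij}=1/n^2$ for $j>i$. All other off-diagonal entries are zero.

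The off-diagonal entries of row $i$, and those of column $i$, sum to $(i(n-i)+i-1)/n^2<\frac12$. We can therefore fill in the diagonal so that $W=\frac12(I+U)$ with $U$ doubly stochastic. Since $\|U\|\le1$, every $z\perp\mathbf 1$ satisfies
$$\|Wz\|^2\le z^\top Wz=\|z\|^2-\tfrac12\sum_{i,j}W_{ij}(z_i-z_j)^2\le\big(1-\tfrac1{2n}\big)\|z\|^2 .$$
Thus $\|W-J\|\le1-\frac1{4n}\le\sigma$. In one round, agent $i$ can reach only agents with index at most $i+1$.

*The instance.* Let $j_0=2\lfloor N/r\rfloor+2$ and $d_i=p=j_0+1$. Denote the coordinate vectors by $\mathrm e_j$. Let $M$ and $M'$ be the orthogonal projections onto the spans of the vectors $\mathrm e_j-\mathrm e_{j+1}$ with $j$ odd and $j$ even, respectively. Then $2(M+M')$ is the Laplacian $\mathcal L$ of a path.

Put $M_i=M$, $0$, $M'$ on the first, middle and last thirds of the agents, and define
$$A_i=I+(\sqrt{\kappa_A}-1)M_i,\qquad Q_i=lI-(l-\mu)M_i,\qquad f_i(x_i)=\tfrac12x_i^\top Q_ix_i .$$
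The constants $L_A=\kappa_A$ and $\mu_A=1$ are valid, and $A_iQ_i^{-1}A_i=(I+(\kappa-1)M_i)/l$.

Choose $\omega\in(0,1)$ with $(1-\omega)^2/\omega=6/(\kappa-1)$, and set
$$\lambda_j^*=\omega^j+\omega^{2p+1-j},\qquad x_i^*=-Q_i^{-1}A_i\lambda^*,\qquad b=-\tfrac nl\big(I+\tfrac{\kappa-1}6\mathcal L\big)\lambda^* .$$
These satisfy the optimality conditions of (P1). By the choice of $\omega$ and $\lambda^*$, the vector $b$ is a multiple of $\mathrm e_1$.

*Propagation.* Let $E_j=\operatorname{span}(\mathrm e_1,\dots,\mathrm e_j)$. Let $t_j$ be the number of rounds completed when some agent first holds a vector outside $E_j$. This number is nondecreasing in $j$.

For even $j$, local operations outside the first third preserve $E_{j-1}$, and those outside the last third preserve $E_j$. Before any agent leaves $E_j$, a vector outside $E_{j-1}$ must therefore travel from the first third to the last. Hence $t_j\ge t_{j-1}+r$, which gives $t_{j_0}>N$.

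The middle agents have $x_i^*=-\lambda^*/l$, and the last coordinate of their outputs is zero. Thus
$$\|\hat x-x^*\|^2\ge r\omega^{2j_0+2}/l^2 .$$
Moreover, $R\le3\kappa^2\|x^*\|^2$, $\|x_i^*\|\le\kappa\|\lambda^*\|/l$ and $\|\lambda^*\|^2\le4/(1-\omega^2)$. It follows that $\|\hat x-x^*\|\ge c(\kappa)\sqrt R\,\omega^{2N/r}$. The claim now follows from $\ln(1/\omega)\le(1-\omega)/\sqrt\omega\le\sqrt{12/\kappa}$ and $48\sqrt{12}<170$. ∎

Consequently, $\Omega(\sqrt{\kappa_f\kappa_A}(1-\sigma)^{-1}\log\frac1\epsilon)$ rounds are necessary as $\epsilon\to0$, even with an exact oracle. This matches Theorem 1.

## VI. Conclusion

We have determined the exact accuracy attainable for (P1) with an inexact subproblem oracle. APT reaches it within any fixed factor larger than one, with optimal oracle, matrix and communication complexity over directed graphs and with no rank condition.

The method needs bounds on the problem and network parameters. Its auxiliary variables can grow linearly with the iteration count, and the analysis assumes exact arithmetic outside the oracle. We have not optimized the absolute constants or the factor $\eta^{-2}$, and we report no numerical experiments. The best dependence on $\eta$ remains open.

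## Appendix

### Proof of Lemma 2

Let $G=\frac{\mu+l}{2\sqrt{\mu l}}$, and set
$$w=x-x^\circ,\qquad q=\nabla f^*(\xi)-x^\circ,\qquad z=\frac{\xi-\nabla f(x^\circ)}{\sqrt{\mu l}} .$$
The inequality for smooth strongly convex functions [11, Theorem 2.1.12], applied at $\nabla f^*(\xi)$ and $x^\circ$, reads $2G\langle q,z\rangle\ge\|q\|^2+\|z\|^2$.

We must show that $Y=G^2\|w-q\|^2+2G\langle w,z\rangle-\|w\|^2$ is nonnegative. Expanding both sides verifies
$$(G^2-1)Y=\|(G^2-1)w-G^2q+Gz\|^2+G^2\big(2G\langle q,z\rangle-\|q\|^2-\|z\|^2\big).$$
This settles the case $G>1$. If $G=1$, then $z=q$ and $Y=\|q\|^2$. ∎

### Proof of Lemma 3

Let $\Pi$ be the linear part of $P$, so that $\Pi\nabla h(u^*)=0$. Define
$$y_k=Pv_k,\qquad r_k=u_k-y_k,\qquad w_k=g_k-\nabla h(u^*)=q_k+e_k,$$
$$a_k=\Pi g_k=\Pi w_k,\qquad D_k=\Pi\nu_k .$$
Then $D_k=\beta D_{k-1}+a_k$ and $y_{k+1}=y_k-\alpha(a_k+\beta D_k)$. Also define
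$$Q_k=\|D_k\|^2-\beta^2\|D_{k-1}\|^2=2\beta\langle a_k,D_{k-1}\rangle+\|a_k\|^2,\qquad F=[H(y_k)].$$

For $k<0$, set $v_k=v_0$ and let $g_k,\nu_k,q_k,e_k,r_k,a_k,D_k$ vanish. Delaying a sequence that vanishes for $k<0$ by one step multiplies its norm $\|\cdot\|_\rho$ by at most $\rho^{-1/2}\le1.02$. We will use
$$\tau<\tfrac12,\qquad\vartheta<\tfrac1{32},\qquad\alpha=\eta\tau^2/m,\qquad\beta\rho^{-1/2}\le1-\tau/2 .$$
Since $\beta\le\rho$, we have $\beta^2[\|D_{k-1}\|^2]\le\beta\|D\|_\rho^2$. Consequently,
$$\beta^2[\|D_{k-1}\|^2]\le\|D\|_\rho^2\le[Q_k]/\tau . \tag{5}$$

*Step 1: the projection error.* Let $t_k=|S_k-S^*(v_k)|$, so that $t_k=|S^*(v_0)|$ for $k=-1,-2,-3$. Because $S^*$ is affine,
$$3S^*(v_{k-1})-3S^*(v_{k-2})+S^*(v_{k-3})=S^*(v_k-\Delta^3v_k).$$
By (T1) and (T2),
$$32t_k\le3t_{k-1}+3t_{k-2}+t_{k-3}+\|\Delta^3v_k\| .$$
Taking weighted norms gives $32\|t\|_\rho\le8\|t\|_\rho+\|\Delta^3v\|_\rho+C\sqrt{\mathcal R/L}$. By (T3),
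$$\|r\|_\rho\le\tfrac1{24}\|\Delta^3v\|_\rho+C\sqrt{\mathcal R/L}.$$

From $\Delta\nu_k=\beta\Delta\nu_{k-1}+\Delta g_k$ we obtain $\|\Delta\nu\|_\rho\le\frac2\tau\|\Delta g\|_\rho$. Furthermore,
$$\Delta^2\nu_k=\Delta g_k-\tau\Delta\nu_{k-1},\qquad\Delta^3v_k=-\alpha(\Delta^2g_{k-1}+\beta\Delta^2\nu_{k-1}).$$
Therefore $\|\Delta^3v\|_\rho\le1.02(2.02+3.04)\alpha\|\Delta g\|_\rho\le6\alpha\|\Delta g\|_\rho$.

Finally, $\Delta g_k=\Delta q_k+\Delta e_k$, with the additional term $\nabla h(u^*)$ when $k=0$. Substituting $\alpha=\eta/(8L)$ and squaring gives
$$L\|r\|_\rho^2\le\frac{\eta^2}{64L}\|\Delta q\|_\rho^2+C\Big(\frac{\eta^2}L\mathcal E+\mathcal R\Big). \tag{6}$$

*Step 2: the energy.* Let $H_k=H(u_k)-\langle q_k,r_k\rangle$ and $H_{-1}=0$. Lemma 1 gives
$$H(y_k)-\tfrac L2\|r_k\|^2\le H_k\le H(y_k). \tag{7}$$
For $k\ge1$, its lower bound, applied to $u_{k-1}$ and $u_k$, gives
$$\Delta H_k\le\langle q_k,\Delta y_k\rangle-\langle\Delta q_k,r_{k-1}\rangle-\tfrac1{2L}\|\Delta q_k\|^2 .$$
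The vector $\Delta y_k=-\alpha(a_{k-1}+\beta D_{k-1})$ lies in the range of $\Pi$, and $\Pi q_k=a_k-\Pi e_k$. Hence
$$\langle q_k,\Delta y_k\rangle=-\tfrac\alpha2\big(Q_k+\|a_{k-1}\|^2-\|\Delta a_k\|^2\big)+\alpha\langle e_k,a_{k-1}+\beta D_{k-1}\rangle .$$

We now use four elementary bounds:
$$\begin{aligned}
\langle e_k,a_{k-1}+\beta D_{k-1}\rangle&\le\tfrac14\|a_{k-1}\|^2+\tfrac{\tau\beta^2}8\|D_{k-1}\|^2+\tfrac3\tau\|e_k\|^2,\\
-\langle\Delta q_k,r_{k-1}\rangle&\le\tfrac1{8L}\|\Delta q_k\|^2+2L\|r_{k-1}\|^2,\\
\|a_{k-1}\|^2&\ge\tfrac12\|a_k\|^2-\|\Delta a_k\|^2,\\
\|\Delta a_k\|^2&\le2\|\Delta q_k\|^2+2\|\Delta e_k\|^2 .
\end{aligned}$$
Together with $\alpha\le1/(8L)$, they yield
$$\begin{aligned}
&\Delta H_k+\tfrac\alpha2Q_k+\tfrac\alpha8\|a_k\|^2+\tfrac1{8L}\|\Delta q_k\|^2\\
&\qquad\le\tfrac{\alpha\tau\beta^2}8\|D_{k-1}\|^2+2L\|r_{k-1}\|^2+\tfrac{3\alpha}\tau\|e_k\|^2+2\alpha\|\Delta e_k\|^2 .
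\end{aligned} \tag{8}$$

For $k=0$, we have $Q_0=\|a_0\|^2$, $H_0\le R_0$ and $\|r_0\|\le|S^*(v_0)|$. By (1), $\|q_0\|^2\le4LR_0$. Thus (8) also holds at $k=0$ once $CR_0$ is added to its right side.

Summation by parts and (7) give
$$[\Delta H_k]=H_K-\vartheta\sum_{k=0}^{K-1}\rho^{K-1-k}H_k\ge H(y_K)-\tfrac L2\|r\|_\rho^2-2\vartheta F .$$
Let $\mathcal N=\frac{3\alpha}8[Q_k]+\frac\alpha8\|a\|_\rho^2$, which is nonnegative by (5). Taking the weighted sum of (8) and using (5), we find
$$H(y_K)+\mathcal N+\tfrac1{8L}\|\Delta q\|_\rho^2\le2\vartheta F+3L\|r\|_\rho^2+C\big(\tfrac\alpha\tau\mathcal E+\mathcal R\big).$$
Add $L\|r\|_\rho^2$ to both sides and apply (6) on the right. Since $\eta^2/L\le8\alpha/\tau$, this gives
$$H(y_K)+\mathcal N+\tfrac1{16L}\|\Delta q\|_\rho^2+L\|r\|_\rho^2\le2\vartheta F+C\Big(\frac{\eta\tau}m\mathcal E+\mathcal R\Big). \tag{9}$$

*Step 3: the distance.* Let $z_k=y_k-\frac{\alpha\beta^2}\tau D_{k-1}$ and $Z_k=\frac\tau{2\alpha}\|z_k-u^*\|^2$. The recursions give $z_{k+1}=z_k-\frac\alpha\tau a_k$. Expanding $Z_{k+1}$ yields the identity
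$$\langle w_k,y_k-u^*\rangle=Z_k-Z_{k+1}+\tfrac{\alpha\beta}{2\tau}Q_k+\tfrac\alpha2\|a_k\|^2 . \tag{10}$$

Strong convexity on $\mathcal X$ gives $H(y_k)\ge\frac m2\|y_k-u^*\|^2$. With (5), it follows that
$$Z_0\le\frac{R_0}{\eta\tau},\qquad[Z_k]\le\frac{2F}{\eta\tau}+\frac\alpha{\tau^2}[Q_k].$$
Also, $[Z_k-Z_{k+1}]\le\rho^KZ_0+\vartheta[Z_k]$.

Let $\Gamma=[\langle w_k,y_k-u^*\rangle]$. Sum (10), use $\frac\beta2+\frac\vartheta\tau\le\frac34$ and $\tau<\frac12$, and then apply (9):
$$\Gamma\le\frac{\mathcal R}{\eta\tau}+\frac\eta8F+\frac2\tau\mathcal N\le\frac{3\eta}8F+C\Big(\frac\eta m\mathcal E+\frac{\mathcal R}{\eta\tau}\Big). \tag{11}$$

For a lower bound, convexity gives $\langle q_k,y_k-u^*\rangle\ge H_k$. Young's inequality gives $\langle e_k,y_k-u^*\rangle\ge-\frac12H(y_k)-\|e_k\|^2/m$. By (7) and (9),
$$\Gamma\ge\tfrac12F-\tfrac L2\|r\|_\rho^2-\frac{\mathcal E}m\ge\big(\tfrac12-\vartheta\big)F-C\Big(\frac{\mathcal E}m+\mathcal R\Big). \tag{12}$$
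Since $\frac12-\vartheta-\frac{3\eta}8\ge\frac3{32}$, inequalities (11) and (12) imply
$$F\le C\Big(\frac{\mathcal E}m+\frac{\mathcal R}{\eta\tau}\Big). \tag{13}$$

*Step 4: conclusion.* Substitute (13) into (9). Since $H(u_K)\le2H(y_K)+L\|r_K\|^2$ and $\|u_K-Pu_K\|\le\|r_K\|$, we obtain (2).

Now let $X=\mathcal E/m+\mathcal R/\vartheta$. Inequalities (11) and (13) give $F\le CX$ and $\Gamma\le C\eta X$. Inequalities (6) and (2) give $L\|r\|_\rho^2\le C\eta^2X$. By (1),
$$\|w\|_\rho^2/L\le2\mathcal E/L+8F+4L\|r\|_\rho^2\le CX .$$
Therefore
$$[\langle w_k,u_k-u^*\rangle]\le\Gamma+\|w\|_\rho\|r\|_\rho\le C\eta X,$$
which is (3). ∎

### Proof of Lemma 4

Since $Js=0$, the restriction of $\psi_{v,s}$ to $\mathcal C$ does not depend on $s$. Let $\mathbf 1\lambda(v)$ be its minimizer, which is affine in $v$. The vector $B(B^\top\lambda(v)-v)+b'$ lies in $\operatorname{Col}(A)$ and, by optimality, is orthogonal to it. It therefore vanishes. Define
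$$S^*(v)=(\mathbf 1\lambda(v),s^*),\qquad s^*=\mathbf B(B^\top\lambda(v)-v)+\tfrac1n\mathbf 1b' . \tag{14}$$
Then $Js^*=0$, so $S^*(v)$ is a state.

*(T3).* We have $Pv=B^\top\lambda(v)$ for the subproblem oracle, and $Pv=v-B^\top\lambda(v)$ for the gradient oracle. In both cases the output error is $\|\mathbf B^\top(\boldsymbol\lambda-\mathbf 1\lambda(v))\|\le|S-S^*(v)|$.

*(T2).* Let $\hat v=v-v'$ and $\hat\lambda=\lambda(v)-\lambda(v')$. Then $B(B^\top\hat\lambda-\hat v)=0$, so $B^\top\hat\lambda$ is orthogonal to $B^\top\hat\lambda-\hat v$. Hence
$$|S^*(v)-S^*(v')|^2\le\|B^\top\hat\lambda\|^2+\|B^\top\hat\lambda-\hat v\|^2=\|\hat v\|^2 .$$

*(T1).* Apply Lemma 3 to the inner run, for which $\mathcal E=0$ and $\rho=1-1/(64\sqrt{\kappa_A})$. In this run,
$$u^*=\mathbf 1\lambda(v),\qquad H(u)=\tfrac12\|\mathbf B^\top(u-u^*)\|^2,\qquad\nabla\psi_{v,s}(u^*)=s^*-s .$$
It follows that
$$R_0=H(J\boldsymbol\lambda)+L_B\|(I-J)\boldsymbol\lambda\|^2+\|s-s^*\|^2/L_B\le2|S-S^*(v)|^2 .$$

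Since $g_T=s^*-s+\nabla H(u_T)$, the new second component $s^+$ satisfies $Js^+=0$ and
$$s^+-s^*=V^{(6)}(s-s^*)+(I-V^{(6)})\nabla H(u_T).$$
By (1) and $\|I-V^{(6)}\|\le2$,
$$\|s^+-s^*\|^2\le2^{-11}\|s-s^*\|^2+16L_BH(u_T).$$
Combining this with (2) gives
$$|\Phi(S,v)-S^*(v)|^2\le\big(2^{-11}+Ce^{-C_0/64}\big)|S-S^*(v)|^2 .$$
For a sufficiently large absolute constant $C_0$, the factor is at most $2^{-10}$, which proves (T1).

The update evaluates $T+1$ gradients of $\psi_{v,s}$ and uses $(5(T+1)+6)\chi$ rounds. This gives the stated costs. ∎
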